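# Integral duality for sums of submodular functions on finite lattices and polar spaces, and related flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a sum of integer-valued submodular functions whose variables range over arbitrary finite lattices or finite polar spaces. This includes sums of $k$-submodular functions. We prove that the dual of the basic linear programming relaxation has an integral optimal solution whenever the minimum is finite. In particular, Frank's discrete sandwich theorem holds on products of these domains, distributive or not, with a separable function in the middle. As a consequence, the minimum 0-extension problem with integer capacities on the covering graph of a finite modular lattice or polar space has an integral max-flow min-cut theorem, in every dimension. The flows in this theorem are dual solutions of the earthmover relaxation; they are not required to decompose into paths.

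## 1 Introduction

Let $G$ be a connected loopless undirected graph with capacity $c:EG\to\mathbf Z_+$ and a nonempty terminal set $T\subseteq VG$. Nodes outside $T$ are *inner*. Let $\Gamma$ be a second connected graph, in which each terminal $s$ has a position $p^s$. The *minimum 0-extension problem* is:

$$\text{Minimize}\sum_{e=xy\in EG}c(e)\,\mathrm{dist}_\Gamma(\rho(x),\rho(y))\ \text{ over }\rho:VG\to V\Gamma\text{ with }\rho(s)=p^s\ (s\in T).\tag{1.1}$$

For $\Gamma=K_2$ this is the minimum cut problem, and an integral flow certifies its optimum.

For general $\Gamma$, a multiflow gives a lower bound on (1.1) if each $(s,t)$-path is weighted by $\mathrm{dist}_\Gamma(p^s,p^t)$. Karzanov [14] showed that the best such bound is always exact precisely when $\Gamma$ is a *frame*, a certain two-dimensional kind of graph. Hirai [6] studied the frame $\Gamma_{A,B}$ associated with a complete bipartite metric. He found $1/12$-integral optimal multiflows in inner Eulerian graphs, and deduced that the demand graph $K_3+K_3$ has bounded fractionality. Li and Liu recently improved the constant for $K_3+K_3$ to $1/2$, as Karzanov had conjectured; see [17, Section II-E]. In general, a rational terminal weight has bounded fractionality exactly when its tight span has dimension at most two [5, 7].

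Thus the theory of path packings ends in dimension two. Problem (1.1), however, is polynomially solvable for every orientable modular graph, of any dimension [8]. This suggests the following question.

*Do the optima of higher-dimensional location problems have flow certificates with bounded denominators?*

We use the dual of the earthmover relaxation [1]. A *$\Gamma$-flow* $\varphi$ assigns to each edge $e=xy$ two functions $\varphi_{e,x}=-\varphi_{e,y}:V\Gamma\to\mathbf R$ such that

$$|\varphi_{e,x}(p)-\varphi_{e,x}(q)|\le c(e)\quad(pq\in E\Gamma),\qquad \partial\varphi_x:=\sum_{e\ni x}\varphi_{e,x}\ge0\quad(x\text{ inner}).$$

Its *value* is $\sum_{s\in T}\partial\varphi_s(p^s)$. So a $\Gamma$-flow consists of one ordinary flow for each vertex of $\Gamma$. Inner nodes absorb none of these flows, and the flows of adjacent vertices differ by at most the capacity.

The cost of any $\rho$ in (1.1) is at least $\sum_x\partial\varphi_x(\rho(x))$, and hence at least the value of $\varphi$. Every multiflow gives a $\Gamma$-flow of the same value: along an $(s,t)$-path carrying $\lambda$ units, send the function $\lambda\,\mathrm{dist}_\Gamma(\cdot,p^t)$.

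To describe our graphs $\Gamma$, let $L$ be a finite meet-semilattice. Call $p,q\in L$ *compatible*, written $p\sim q$, if they have a common upper bound. In that case $p\vee q$ exists. Consider the condition

(P1) If $p,q,u$ are pairwise compatible, then $p\vee q\sim u$.

Under (P1), there is a greatest element below $p$ that is compatible with $q$. We denote it by $p|q$. We call $L$ a *polar space* if it satisfies (P1), its principal ideals are complemented modular lattices, and $p|u$ has corank at most one in $p$ for every $p$ and every atom $u$. Examples are:

- the totally isotropic subspaces of a symplectic form over a finite field;
- the *star*, consisting of a least element and $k$ pairwise incompatible atoms;
- the poset with relations $p^O<p^{ab}<p^a,p^b$ for $(a,b)\in A\times B$, where $|A|,|B|\ge2$. Its covering graph is the graph $\Gamma_{A,B}$ of [6].

**Theorem 1.1.** *Let $\Gamma$ be the covering graph of a finite modular lattice, of a finite polar space, or of a product of such posets. More generally, let $\Gamma$ be a retract of such a graph. Then, for integer capacities, the minimum of (1.1) equals the maximum value of an integer-valued $\Gamma$-flow.*

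No Euler condition is needed, and the dimension is arbitrary. Since $\Gamma$-flows are more general than multiflows, this does not contradict the unbounded fractionality of path packings. For the same reason, it does not give the path-packing theorems quoted above.

**Sums of submodular functions.** Theorem 1.1 follows from a statement that involves neither distances nor modularity. Call a finite meet-semilattice *semipolar* if it satisfies (P1) and

(P2) $p|(x|z)=(p|x)\vee z$ for all $x$ and all $z\le p$.

Every finite lattice is semipolar, since there $p|q=p$. So is every polar space (Lemma 2.4), and so is every product of semipolar semilattices. Following the treatment of polar spaces in [9], put $p\sqcup q=(p|q)\vee(q|p)$. Call $f:L\to\mathbf Z\cup\{\infty\}$ *submodular* if

$$f(p)+f(q)\ge f(p\wedge q)+f(p\sqcup q)\qquad(p,q\in L).$$

On a lattice this is the usual notion. On a product of stars it is $k$-submodularity, which is bisubmodularity for $k=2$. Our main theorem is the following.

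**Theorem 1.2.** *Let $L_v$ $(v\in V)$ be finitely many semipolar semilattices. For $j=1,\dots,m$, let $\emptyset\ne V_j\subseteq V$, and let $f_j:\prod_{v\in V_j}L_v\to\mathbf Z\cup\{\infty\}$ be submodular. Suppose that $f=\sum_jf_j$ is not identically $\infty$. Then there are functions $y_{jv}:L_v\to\mathbf Z$ $(v\in V_j)$ with*

$$\sum_{v\in V_j}y_{jv}(x_v)\le f_j(x)\quad\text{for all }j\text{ and }x,\qquad\quad \min f=\sum_{v\in V}\ \min_{a\in L_v}\sum_{j:\,v\in V_j}y_{jv}(a).\tag{1.2}$$

Maximizing the last expression subject to the inequalities is the dual of the *basic LP relaxation* of $\min f$. Thus this dual has an integral optimal solution.

**Corollary 1.3.** *Let $f$ and $-g$ be integer-valued submodular functions on a product $L_1\times\dots\times L_n$ of semipolar semilattices. If $g\le f$, then there are $y_v:L_v\to\mathbf Z$ such that*

$$g(x)\le y_1(x_1)+\dots+y_n(x_n)\le f(x)\quad\text{for all }x.$$

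Indeed, Theorem 1.2 for $f_1=f$ and $f_2=-g$ gives $g\le-\sum_vy_{2v}\le\sum_vy_{1v}\le f$.

For $L_v=\{0,1\}$, Corollary 1.3 is Frank's discrete sandwich theorem [4], an equivalent form of Edmonds' polymatroid intersection theorem [3]. That theorem also covers distributive lattices. With real-valued $y_{jv}$, Theorem 1.2 follows from the work of Kolmogorov, Thapper and Živný [15]; the new assertion is integrality.

Beyond the distributive case, min-max theorems for a single function were given by Kuivinen [16] for diamonds and by Huber and Kolmogorov [10] for stars. Iwata, Yamaguchi and Yoshida [12] constructed half-integral path-packing duals for a class of binary $k$-submodular sums. Iwamasa's bound on blow-up size for noncommutative rank [11] is a related bounded-denominator result in linear algebra.

The usual uncrossing proof of integrality does not apply here, because the separating function cannot be taken modular. On the diamond $\{0,a,b,c,1\}$, let $f$ and $g$ vanish at $0$ and $1$, and let their values at $a,b,c$ be $(1,-1,1)$ and $(1,-1,-1)$ respectively. No modular function lies between them.

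Nonlinear functions are also what removes the half-integrality familiar from bisubmodular functions. On $\{-1,0,1\}^2$, the only affine function between $x_1-|x_1+x_2|$ and $|x_1-x_2|$ is $(x_1-x_2)/2$. But the integral function $\max(x_1,0)-\max(x_2,0)$ lies between them too.

Section 2 establishes the facts on semilattices that we need, and derives Theorem 1.1 from Theorem 1.2. Section 3 proves Theorem 1.2. Section 4 describes what remains open.

**Notation.** All graphs and posets are finite. The least and greatest elements of a poset are written $0$ and $1$, and $[a,b]$ denotes an interval. A *principal ideal* is a set $\{x\mid x\le p\}$, and a *principal filter* is a set $L_{\ge p}=\{x\in L\mid x\ge p\}$. A *retract* of a graph is a subgraph onto which there is a nonexpansive map fixing its vertices.

## 2 Semipolar semilattices

The operations $\wedge$, $|$ and $\sqcup$ act coordinatewise on products. A principal filter of a semipolar semilattice is closed under them, and is again semipolar.

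**Two inequalities.** The first lemma bounds $f(x)$ by values of $f$ above and below a given point. It is a quantitative counterpart of the optimality criterion by forward and backward neighbors in [6, Proposition 2.3].

**Lemma 2.1.** *Let $f$ be submodular on a semipolar semilattice, and let $f(p)<\infty$. For every $x$,*

$$f(x)+2f(p)\ge f(x\wedge p)+f(p|x)+f((x|p)\vee p).$$

*Proof.* We may assume $f(x)<\infty$. Put $u=x\sqcup p$. By (P1), $u$ is compatible with both $x$ and $p$. So $u\wedge p$ is compatible with $x$. It also lies between $p|x$ and $p$, and hence equals $p|x$. Moreover $u\sqcup p=u\vee p=(x|p)\vee p$. Now add the submodular inequalities for $(x,p)$ and $(u,p)$. $\square$

The second lemma is the inequality behind the greedy algorithm.

**Lemma 2.2.** *Let $f$ be submodular on a lattice and finite on a chain $0=z_0<\dots<z_k=1$. For every $x$,*

$$f(x)-f(0)\ge\sum_{i=1}^k\big\{f((x\wedge z_i)\vee z_{i-1})-f(z_{i-1})\big\},\tag{2.1}$$

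$$f(x)-f(1)\ge\sum_{i=1}^k\big\{f((x\vee z_{i-1})\wedge z_i)-f(z_i)\big\}.\tag{2.2}$$

*Proof.* We may assume $f(x)<\infty$, so that all terms are finite. Sum the submodular inequalities for the pairs $(x\wedge z_i,z_{i-1})$ to get (2.1). Reverse the order to get (2.2). $\square$

**Envelopes.** An *envelope* of a semipolar semilattice $L$ is a lattice $K$ with an order-reversing involution $x\mapsto x^\perp$, such that $L$ is a down-closed subset of $K$ and

$$p\le q^\perp\iff p\sim q\qquad(p,q\in L).$$

It follows that $p\wedge q^\perp=p|q$. A product of envelopes is an envelope of the product. For $p\in L$, the interval $[p,p^\perp]$ is an envelope of $L_{\ge p}$.

**Lemma 2.3.** *Every semipolar semilattice has an envelope with at least two elements.*

*Proof.* Let $Q$ be the disjoint union of $L$ and an order-reversed copy $\{p^\perp\mid p\in L\}$, with the additional relations $p<q^\perp$ for $p\sim q$. This is a poset with an order-reversing involution. Let $K$ be its Dedekind–MacNeille completion [2, Chapter 7]. The involution extends to $K$. Joins that exist in $Q$ are preserved in $K$, and every element of $K$ is a join of elements of $Q$.

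It remains to check that $L$ is down-closed. An element of $K$ below $p\in L$ is a join of elements of $L$ below $p$. By (P1), their join in $L$ is also their join in $Q$. So the element belongs to $L$. $\square$

### 2.1 The distance function

Suppose that $L$ satisfies (P1) and that its principal ideals are modular. Let $r$ be its rank function, and put $\delta(p,q)=r(p)-r(p|q)$. Call such an $L$ *balanced* if $\delta(p,q)=\delta(q,p)$ for all $p,q$.

**Lemma 2.4.** *Modular lattices, polar spaces and their products are balanced. Every balanced semilattice is semipolar.*

*Proof.* In a lattice $\delta=0$, and $\delta$ is additive over products. In a polar space, write $q=(q|p)\vee u_1\vee\dots\vee u_k$ with atoms $u_i$ and $k=\delta(q,p)$. The element $p\wedge\bigwedge_i(p|u_i)$ has corank at most $k$ in $p$, and it is compatible with $q$ by (P1). Thus $\delta(p,q)\le\delta(q,p)$. Equality follows by symmetry.

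Now let $L$ be balanced, and let $z\le p$. By (P1) we have $(p|x)\vee z\le p|(x|z)$. Since $(x|z)|p=x|p$ and $(p|x)\wedge z=z|x$, both sides have rank $r(p)-\delta(p,x)+\delta(z,x)$. This proves (P2). $\square$

In a balanced semilattice, the metric of the covering graph is

$$d(p,q)=r(p)+r(q)-2r(p\wedge q).$$

Indeed, there is a path of this length through $p\wedge q$, and by modularity the expression changes by one when $p$ moves along an edge. For modular lattices and polar spaces the next lemma is contained in [8, 9]. We include a direct proof.

**Lemma 2.5.** *If $L$ is balanced, then $d$ is submodular on $L\times L$.*

*Proof.* Take two points $(p,p')$ and $(q,q')$. Put $a=p\wedge p'$, $b=q\wedge q'$ and $u=(p\sqcup q)\wedge(p'\sqcup q')$. Since $(p|q)\wedge(q|p)=p\wedge q$, modularity gives

$$r(p)+r(q)-r(p\wedge q)-r(p\sqcup q)=2\delta(p,q).$$

Hence the required inequality is equivalent to

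$$r(a)+r(b)-r(a\wedge b)-r(u)\le\delta(p,q)+\delta(p',q').\tag{2.3}$$

Let $a_0=(a|q)\wedge(a|q')$ and $b_0=(b|p)\wedge(b|p')$. Both lie below $u$, and $a_0\wedge b_0\le a\wedge b$. So the left side of (2.3) is at most $r(a)-r(a_0)+r(b)-r(b_0)$. Since $a|q$ and $a|q'$ lie below $a|b$, and similarly with $a$ and $b$ exchanged,

$$r(a)-r(a_0)\le\delta(a,q)+\delta(a,q')-\delta(a,b),$$
$$r(b)-r(b_0)\le\delta(p,b)+\delta(p',b)-\delta(a,b).$$

Finally, $a|b$ and $p|q$ lie below $p|b$, and their meet is $a|q$. Therefore

$$\delta(a,q)+\delta(p,b)-\delta(a,b)\le\delta(p,q).$$

The same holds with $p',q'$ in place of $p,q$. These four inequalities give (2.3). $\square$

### 2.2 Reducing Theorem 1.1 to Theorem 1.2

Let $\Gamma$ be the covering graph of a balanced semilattice $L$. Apply Theorem 1.2 with one $L$-valued variable for each node of $G$. Use the term $c(e)d$ for each edge $e$. For each terminal $s$, use the term that is $0$ at $p^s$ and $\infty$ elsewhere. All these terms are submodular.

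For $e=uv$ we obtain integer functions with $y_{eu}(p)+y_{ev}(q)\le c(e)d(p,q)$. Define

$$\varphi_{e,u}(p)=-\varphi_{e,v}(p)=\min_q\{c(e)d(p,q)-y_{ev}(q)\}.$$

These functions satisfy the capacity condition, and $\varphi_{e,u}\ge y_{eu}$ and $\varphi_{e,v}\ge y_{ev}$. Put $m_x=\min_p\partial\varphi_x(p)$. By (1.2), the minimum of (1.1) is at most

$$\sum_{s\in T}\partial\varphi_s(p^s)+\sum_{x\text{ inner}}m_x.$$

For each inner node $x$, send the constant function $m_x$ along a path from a terminal to $x$. The result is an integer-valued $\Gamma$-flow whose value is the displayed sum. Weak duality gives equality.

Finally, suppose that all terminal positions lie in a retract. Then the minimum of (1.1) is the same for the retract, and a flow restricts to the retract with the same value. $\square$

## 3 Splitting along an optimal potential

We prove Theorem 1.2 by induction in a larger class of problems. A *network* is a directed graph, possibly with loops and parallel arcs, together with the following data.

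(N1) There are *mirror* involutions $N\mapsto\bar N$ on nodes and $e\mapsto\bar e$ on arcs, with $\bar e\ne e$. If $e$ goes from $A$ to $B$, then $\bar e$ goes from $\bar B$ to $\bar A$. Each node $N$ has a lattice $K_N$ with at least two elements. There are mutually inverse order-reversing bijections between $K_N$ and $K_{\bar N}$, both written $x\mapsto x^\perp$.

(N2) Each node has a domain $L_N\subseteq K_N$ and a submodular function $f_N:L_N\to\mathbf Z\cup\{\infty\}$ with $f_N(0)=0$. A node with $\bar N=N$ is called *central*. At a central node, $L_N$ is semipolar and $K_N$ is an envelope of it. At any other node, $L_N=K_N$, $f_N(1)<\infty$, and

$$f_{\bar N}(x^\perp)=f_N(x)-f_N(1).\tag{3.1}$$

(N3) Each arc $e$ from $A$ to $B$ has a relation $\preceq_e$ between $K_A$ and $K_B$. Every set $\{x\mid x\preceq_ey\}$ is a principal ideal, and every set $\{y\mid x\preceq_ey\}$ is a principal filter. Moreover, $x\preceq_ey$ if and only if $y^\perp\preceq_{\bar e}x^\perp$.

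At a central node we extend $f_N$ by setting $f_N(x^\perp)=f_N(x)$ for $x\in L_N$. This is consistent, because $x,x^\perp\in L_N$ implies $x=x^\perp$. Then (3.1) also holds at central nodes, wherever it is defined. By (N3), we always have $0\preceq_ey$ and $x\preceq_e1$, and

$$x\preceq_ey,\ \ x'\preceq_ey'\quad\Longrightarrow\quad x\wedge x'\preceq_ey\wedge y',\ \ x\vee x'\preceq_ey\vee y'.\tag{3.2}$$

A *labeling* chooses $x_N\in L_N$ at each node so that $x_A\preceq_ex_B$ for every arc $e$ from $A$ to $B$. Its *cost* is $\sum_Nf_N(x_N)$. The network is *nonnegative* if every labeling has nonnegative cost.

A *certificate* assigns integer functions $\alpha_e:L_A\to\mathbf Z$ and $\beta_e:L_B\to\mathbf Z$ to each arc $e$ from $A$ to $B$, such that

$$\alpha_e(x)+\beta_e(y)\ge0\quad\text{whenever }x\preceq_ey,\tag{3.3}$$

$$\sum_{e\text{ leaving }N}\alpha_e(x)+\sum_{e\text{ entering }N}\beta_e(x)\le f_N(x)\quad\text{for all }N\text{ and }x\in L_N.\tag{3.4}$$

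A certificate is not required to be mirror-symmetric.

**Proposition 3.1.** *Every nonnegative network has a certificate.*

**An overview of the proof.** We relax each arc by a generic positive length and take an optimal potential for the relaxed problem. At each node the potential selects a chain, and we split the node into the intervals of that chain. Optimality makes the new network nonnegative. Submodularity lets us pull its certificates back. The new functions are restrictions of the old ones minus integer constants, so no denominator appears. When splitting makes no further progress, each component has at most one cycle, and the proof reduces to dynamic programming on trees.

The plan of simplifying an instance under the guidance of an optimal potential is taken from [6]. Our central nodes correspond to the nodes placed at $p^O$ there. The use of positive lengths together with a double covering goes back to Karzanov's work on minimum cost multiflows [13].

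### 3.1 Proposition 3.1 implies Theorem 1.2

Let $z$ minimize $f$. Subtract constants so that every $f_j$ vanishes at $z$. At the end, each constant can be added back to one of the functions $y_{jv}$. By weak duality, it suffices to find integer functions satisfying

$$\sum_{v\in V_j}y_{jv}(x_v)\le f_j(x),\qquad\sum_{j:\,v\in V_j}y_{jv}(a)\ge0.\tag{3.5}$$

First suppose that $z=0$. Choose an envelope $K_v$ of each $L_v$ by Lemma 2.3. Make a central node for each $v$, with domain $L_v$ and the zero function. Make a central node for each $j$, with the function $f_j$ and the envelope $\prod_{v\in V_j}K_v$. For each $v\in V_j$, add an arc $e$ from $j$ to $v$ and its mirror, with

$$x\preceq_ea\iff x_v\le a,\qquad\quad a\preceq_{\bar e}x\iff a\le x_v.$$

Labelings correspond to assignments of the variables, so this network is nonnegative. Given a certificate, put $y_{jv}=-\beta_e-\alpha_{\bar e}$. Then (3.3)–(3.4) give (3.5).

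For general $z$, apply the case just proved twice. First apply it to the restrictions of the $f_j$ to the semilattices $(L_v)_{\ge z_v}$, obtaining $y^+_{jv}$. Then apply it to their restrictions to the lattices $[0,z_v]$ with the order reversed, obtaining $y^-_{jv}$. By Lemma 2.1, the functions

$$y_{jv}(a)=y^-_{jv}(a\wedge z_v)+y^-_{jv}(z_v|a)+y^+_{jv}((a|z_v)\vee z_v)$$

satisfy (3.5). $\square$

### 3.2 Potentials

Fix a nonnegative network and lengths $w_e=w_{\bar e}>0$. A *potential* $\rho$ assigns to each node a nonincreasing step function $\rho_N:\mathbf R\to K_N$, equal to $1$ far to the left and to $0$ far to the right. Values at jumps are disregarded. We require:

(a) $\rho_{\bar N}(-t)=\rho_N(t)^\perp$;

(b) for $t>0$, $\rho_N(t)\in L_N$ and $f_N(\rho_N(t))<\infty$;

(c) $\rho_A(t+w_e)\preceq_e\rho_B(t)$ for each arc $e$ from $A$ to $B$.

By (a), (b) and (3.1), $f_N$ is defined and finite on all values of $\rho_N$. Put

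$$\Phi(\rho)=\sum_N\int_0^\infty f_N(\rho_N(t))\,dt.$$

**Lemma 3.2.** *There is a potential minimizing $\Phi$.*

*Proof.* Potentials exist: let every $\rho_N$ jump from $1$ to $0$ at $t=0$. The values of a potential form a chain $0=z_{N,0}<\dots<z_{N,k_N}=1$ at each node. Only finitely many families of chains occur. Fix one that occurs. It suffices to show that $\Phi$ attains a minimum over the potentials taking values in these chains.

Such a potential is described by *heights* $h_{N,1}\ge\dots\ge h_{N,k_N}$, where $\rho_N(t)=z_{N,i}$ if exactly $i$ heights exceed $t$. Condition (a) reads $h_{\bar N,k_N+1-i}=-h_{N,i}$. Condition (b) is then automatic. Indeed, at a central node $h_{N,i}>0$ forces $i\le k_N/2$, and these $z_{N,i}$ were values of the original potential at positive $t$. By (N3), condition (c) reads

$$h_{A,i}\le h_{B,j}+w_e\quad\text{whenever }z_{A,i}\not\preceq_ez_{B,j-1}.$$

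Thus the heights range over a nonempty polyhedron.

Put $d_{N,i}=f_N(z_{N,i})-f_N(z_{N,i-1})$. Mirror steps have opposite heights and, by (3.1), opposite increments. Hence

$$\Phi=\sum_{N,i}\max(h_{N,i},0)\,d_{N,i}=\frac12\sum_{N,i}h_{N,i}\,d_{N,i},$$

which is linear in the heights.

A recession direction of the polyhedron describes a potential for the lengths $w=0$. Its values at each $t>0$ form a labeling, so it has $\Phi\ge0$. Therefore the linear program is bounded, and its minimum is attained. $\square$

### 3.3 The split network

Let $\rho$ minimize $\Phi$. The *split network* has a node $M=(N,h)$ for each jump $h$ of each $\rho_N$. If $a=\rho_N(h+)$ and $b=\rho_N(h-)$, put

$$K_M=[a,b],\qquad f_M=f_N-f_N(a),\qquad\bar M=(\bar N,-h).$$

This node is central exactly when $N$ is central and $h=0$. In that case $b=a^\perp$, and we take $L_M=(L_N)_{\ge a}$. Otherwise $L_M=K_M$.

If $N$ is central and $h>0$, then $K_M\subseteq L_N$. If $N$ is central and $h<0$, then $K_M$ is the mirror image of such an interval. So $f_M$ is defined and submodular in every case. It inherits (3.1) from $f_N$.

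For an arc $e$ from $A$ to $B$, make an arc $(e,h)$ from $(A,h+w_e)$ to $(B,h)$ whenever both nodes exist. Its mirror is $(\bar e,-h-w_e)$, and its relation is the restriction of $\preceq_e$. By (c), the least elements of the two intervals are related, and so are the greatest elements. Hence (N3) holds, and the split network is a network.

**Lemma 3.3.** *The split network is nonnegative.*

*Proof.* Let $(x_M)$ be a labeling of finite cost. Put

$$x'_M=(x_{\bar M})^\perp,\qquad p_M=x_M\wedge x'_M,\qquad q_M=x_M\vee x'_M=(p_{\bar M})^\perp.$$

The family $(x'_M)$ satisfies all arc relations, because $(x_M)$ satisfies their mirrors. By (3.2), so do $(p_M)$ and $(q_M)$.

At a central node, $p_M=x_M$. At a noncentral pair, (3.1) and submodularity give

$$\begin{aligned}f_M(x_M)+f_{\bar M}(x_{\bar M})&=f_M(x_M)+f_M(x'_M)-f_M(1)\\&\ge f_M(p_M)+f_M(q_M)-f_M(1)=f_M(p_M)+f_{\bar M}(p_{\bar M}).\end{aligned}$$

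So it suffices to prove $\sum_Mf_M(p_M)\ge0$.

Take a sufficiently small $\epsilon>0$. For each $M=(N,h)$, change $\rho_N$ to $q_M$ on $(h-\epsilon,h)$ and to $p_M$ on $(h,h+\epsilon)$. The new functions are nonincreasing, and they satisfy (a) and (b). To check (c) near a point $h$, consider three cases.

- If both $\rho_A(\cdot+w_e)$ and $\rho_B$ jump at $h$, use the relation on the arc $(e,h)$.
- If only the former jumps, its new values are at most $\rho_A((h+w_e)-)$, which is related to $\rho_B(h)$.
- If only the latter jumps, its new values are at least $\rho_B(h+)$, to which $\rho_A(h+w_e)$ is related.

Thus we obtain a potential. The change in $\Phi$, divided by $\epsilon$, is

$$\sum_{M=(N,h),\ h\ge0}f_M(p_M)+\sum_{M=(N,h),\ h>0}\{f_M(q_M)-f_M(1)\}=\sum_Mf_M(p_M),$$

where we used (3.1). This is nonnegative because $\rho$ is optimal. $\square$

For $M=(N,h)$ with $K_M=[a,b]$, define the *projection*

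$$\pi_M(x)=(x\wedge b)\vee a.$$

It maps $L_N$ into $L_M$; for central $M$ it is $(x|a)\vee a$. The next lemma is where (P2) is used.

**Lemma 3.4.** *For every node $N$ and every $x\in L_N$,*

$$f_N(x)\ge\sum_{M=(N,h)}f_M(\pi_M(x)).$$

*Proof.* For noncentral $N$ this is (2.1). Let $N$ be central, and let $0=z_0<\dots<z_k=p$ be the values of $\rho_N$ at positive $t$. Lemma 2.1 gives

$$f_N(x)\ge f_N(x\wedge p)+\{f_N((x|p)\vee p)-f_N(p)\}+\{f_N(p|x)-f_N(p)\}.\tag{3.6}$$

By (2.1) in $[0,p]$, the first term is at least the contribution of the positive jumps. The second term is the contribution of the jump at zero. If there is no such jump, then $p=p^\perp$ and this term vanishes.

The negative jumps have the intervals $K_M=[z_i^\perp,z_{i-1}^\perp]$. For these, (P2) gives

$$\pi_M(x)^\perp=(x|z_{i-1})^\perp\wedge z_i=\big(p|(x|z_{i-1})\big)\wedge z_i=\big((p|x)\vee z_{i-1}\big)\wedge z_i.$$

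Also $f_M(\pi_M(x))=f_N(\pi_M(x)^\perp)-f_N(z_i)$. Apply (2.2) to $p|x$ in $[0,p]$. It shows that the third term of (3.6) is at least the contribution of the negative jumps. $\square$

**Corollary 3.5.** *If the split network has a certificate, then so does the original network.*

*Proof.* For $e$ from $A$ to $B$, define

$$\alpha_e=\sum_h\alpha_{(e,h)}\circ\pi_{(A,h+w_e)},\qquad\beta_e=\sum_h\beta_{(e,h)}\circ\pi_{(B,h)},$$

where the sums run over the arcs $(e,h)$ that exist. By (c) and (3.2), $x\preceq_ey$ implies $\pi_{(A,h+w_e)}(x)\preceq_e\pi_{(B,h)}(y)$. This gives (3.3). Lemma 3.4 gives (3.4). $\square$

### 3.4 Termination

From now on, components and trees refer to the underlying undirected multigraph. Certificates can be constructed separately on each component. A labeling of a component extends to the whole network by giving all other nodes the label $0$. So in a nonnegative network it has nonnegative cost.

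**Lemma 3.6.** *In a nonnegative network, every component that is a tree has a certificate.*

*Proof.* For a large integer $R$, put $g_N=\min(f_N,R)$. Put $\theta_e(x,y)=0$ if $x\preceq_ey$, and $\theta_e(x,y)=R$ otherwise. If $R$ is large enough, the sum of all $g_N$ and $\theta_e$ on the tree is nonnegative for every choice of labels.

Take a leaf $A$, joined to $B$ by an arc $e$. Suppose that $e$ leaves $A$; the other case is symmetric. Define

$$\alpha_e=g_A,\qquad\beta_e(y)=-\min_{x\in L_A}\{g_A(x)+\theta_e(x,y)\}.$$

These integer functions satisfy (3.3). Delete $A$ and replace $g_B$ by $g_B-\beta_e$. The minimum of the sum does not change. Repeat until one node remains; its function is then nonnegative. At each node, the functions assigned add up to at most the original $g_N$. This proves (3.4). $\square$

*Proof of Proposition 3.1.* Call a network *two-sided* if no component is its own mirror image. Splitting preserves this property. We run the following induction first over two-sided networks, and then over all networks.

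The induction is on the pair

$$\Big(\sum_N(|K_N|-1)^2,\ \text{number of arcs}\Big),$$

ordered lexicographically. Choose positive lengths, one for each pair $\{e,\bar e\}$, that are linearly independent over $\mathbf Q$. Split along an optimal potential.

The intervals $K_M$ arising from a node $N$ satisfy $\sum_M(|K_M|-1)\le|K_N|-1$. So the first parameter decreases if some $\rho_N$ has at least two jumps. Otherwise each arc gives at most one new arc, and the second parameter decreases if some arc gives none. In either case, Lemma 3.3, the induction hypothesis and Corollary 3.5 finish the proof.

In the remaining case, every $\rho_N$ has a single jump $h_N$, and

$$h_{\bar N}=-h_N,\qquad h_A-h_B=w_e\quad\text{for every arc }e\text{ from }A\text{ to }B.\tag{3.7}$$

We find a certificate on each component $C$.

Suppose first that $C\ne\bar C$. No two arcs of $C$ are mirrors of each other, so their lengths are linearly independent. If $C$ has $n$ nodes, then by (3.7) these lengths lie in the rational span of $n-1$ height differences. Hence $C$ has at most $n-1$ arcs. It is a tree, and Lemma 3.6 applies. This completes the induction for two-sided networks.

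Now suppose that $C=\bar C$, with $s$ central nodes, $2n$ other nodes and $2\ell$ arcs. By (3.7), $\ell$ independent lengths lie in the rational span of $n$ heights. So $\ell\le n$. If $s\ge1$, then $C$ has fewer arcs than nodes, and it is again a tree.

If $s=0$, take two disjoint copies of $C$. Redefine the mirror of a node $N$ in either copy to be $\bar N$ in the other copy, and do the same for arcs. This is a nonnegative two-sided network, so it has a certificate by the first induction. Its restriction to one copy is a certificate on $C$. $\square$

This completes the proof of Theorem 1.2, and hence of Theorem 1.1 and Corollary 1.3.

## 4 Concluding remarks

For $\Gamma_{A,B}$, multiflows must sometimes be fractional even in inner Eulerian graphs [6]. Theorem 1.1 shows that this comes from the requirement of a path decomposition. The same optimum always has an integral $\Gamma$-flow certificate, and this remains true for modular lattices and polar spaces of every rank.

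Theorem 1.1 does not cover every orientable modular graph. Likewise, Theorem 1.2 does not cover every class solved by the basic LP relaxation; skew bisubmodular functions are an example that it leaves out. The obstacle is Lemma 2.1. Consider the semilattice formed by a Boolean square with top $p$ and one further atom $q$. There the inequality of the lemma fails for $f=d(\cdot,p)$ and $x=q$. We do not know whether integral dual optima, or dual optima with bounded denominators, exist in these larger classes.

Our proof is a finite procedure, but we have not shown that it can be carried out in polynomial time.

## References

[1] C. Chekuri, S. Khanna, J. Naor, and L. Zosin, A linear programming formulation and approximation algorithms for the metric labeling problem, *SIAM Journal on Discrete Mathematics* **18** (2005), 608–625.

[2] B. A. Davey and H. A. Priestley, *Introduction to Lattices and Order*, 2nd ed., Cambridge University Press, 2002.

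[3] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970, 69–87.

[4] A. Frank, An algorithm for submodular functions on graphs, *Annals of Discrete Mathematics* **16** (1982), 97–120.

[5] H. Hirai, Tight spans of distances and the dual fractionality of undirected multiflow problems, *Journal of Combinatorial Theory, Series B* **99** (2009), 843–868.

[6] H. Hirai, Bounded fractionality of the multiflow feasibility problem for demand graph $K_3+K_3$ and related maximization problems, *Journal of Combinatorial Theory, Series B* **102** (2012), 875–899.

[7] H. Hirai, The maximum multiflow problems with bounded fractionality, *Mathematics of Operations Research* **39** (2014), 60–104.

[8] H. Hirai, Discrete convexity and polynomial solvability in minimum 0-extension problems, *Mathematical Programming* **155** (2016), 1–55.

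[9] H. Hirai, L-convexity on graph structures, *Journal of the Operations Research Society of Japan* **61** (2018), 71–109.

[10] A. Huber and V. Kolmogorov, Towards minimizing $k$-submodular functions, in: *Combinatorial Optimization (ISCO 2012)*, LNCS 7422, Springer, 2012, 451–462.

[11] Y. Iwamasa, Blow-up size for the noncommutative rank of linear symbolic matrices with low-rank coefficients, arXiv:2611.31963, 2026.

[12] Y. Iwata, Y. Yamaguchi, and Y. Yoshida, 0/1/all CSPs, half-integral $A$-path packing, and linear-time FPT algorithms, in: *Proceedings of FOCS 2018*, 462–473.

[13] A. V. Karzanov, Minimum cost multiflows in undirected networks, *Mathematical Programming* **66** (1994), 313–325.

[14] A. V. Karzanov, Minimum 0-extensions of graph metrics, *European Journal of Combinatorics* **19** (1998), 71–101.

[15] V. Kolmogorov, J. Thapper, and S. Živný, The power of linear programming for general-valued CSPs, *SIAM Journal on Computing* **44** (2015), 1–36.

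[16] F. Kuivinen, On the complexity of submodular function minimisation on diamonds, *Discrete Optimization* **8** (2011), 459–477.

[17] S. Liu, Z. Li, and B. Li, A transcript inequality and a contraction bound for undirected multiple-unicast networks, arXiv:2612.30597, 2026.
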